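\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathsf{X}}

\title{A short proof of stability for Markovian stochastic approximation
with expanding projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic approximation process can be stabilised by confining it to sets
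which grow with time. Andrieu and Vihola [\emph{Bernoulli} \textbf{20} (2014)
545--585] proved that this works with Markovian noise and random step sizes.
We give a short proof of their two stability theorems. Once the accumulated
noise is subtracted, the Lyapunov function obeys a recursion of Derman--Sacks
type, and both theorems can be read off from its solution. This argument
involves neither exit times nor expectations. We also shorten the proof of
their theorem verifying the noise conditions, by using a Poisson corrector
weighted by the mean step size.
\end{abstract}

\noindent\emph{Keywords:} expanding projections; Lyapunov function; Poisson
equation; stability; stochastic approximation.

\section{Introduction}\label{sec:intro}

The purpose of stochastic approximation is to solve $h(\theta)=0$ for
$\theta\in\Theta\subset\R^d$, where the mean field
\[
h(\theta):=\int_{\X}H(\theta,x)\,\pi_\theta(\mathrm{d}x)
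\]
is accessible only by simulation. In the Markovian setting one simulates from
a kernel $P_\theta$ on the measurable space $\X$ which leaves the probability
$\pi_\theta$ invariant, and moves $\theta$ a small step in the direction given
by $H$. Near the boundary of $\Theta$ the function $H$ may be large and
$P_\theta$ may mix slowly. The first task is therefore to prove stability,
meaning that the iterates keep away from this boundary.

One remedy is to restart the process whenever it leaves its current feasible
set, and then to enlarge that set \cite{chen-zhu,amp,fmsv}. Another, studied by
Andrad\'ottir \cite{andradottir} and Sharia \cite{sharia}, lets the feasible
sets grow with time and needs no restarts. Andrieu and Vihola \cite{av}
developed the second remedy for Markovian noise, in the following form.

\begin{algorithm}\label{alg}
Take sets $\cR_0,\cR_1,\ldots\subset\Theta$, random step sizes $\Gamma_i\ge0$
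and a starting point $(\theta_0,X_0)\in\cR_0\times\X$. Write
$\F_i:=\sigma(\theta_j,X_j,\Gamma_j:1\le j\le i)$, and for $i\ge0$ let
\begin{align*}
X_{i+1}\mid\F_i&\sim P_{\theta_i}(X_i,\cdot\,),\\
\theta^*_{i+1}&=\theta_i+\Gamma_{i+1}H(\theta_i,X_{i+1}),\\
\theta_{i+1}&=
\begin{cases}
\theta^*_{i+1}&\text{if }\theta^*_{i+1}\in\cR_{i+1},\\
\theta^{\mathrm{proj}}_{i+1}&\text{otherwise.}
\end{cases}
\end{align*}
The point $\theta^{\mathrm{proj}}_{i+1}\in\cR_{i+1}$ may depend measurably on
$\F_i$, $X_{i+1}$ and $\theta^*_{i+1}$.
\end{algorithm}

The main result of \cite{av} concerns a Lyapunov function $w$ whose drift is
nonpositive above a level $M_0$, and it has two parts. Under abstract
conditions on the noise, $w(\theta_i)$ is almost surely bounded
\cite[Theorem~2.5]{av}. If moreover the accumulated drift is infinite and the
noise series converges, then $\limsup_i w(\theta_i)\le M_0$
\cite[Theorem~2.8]{av}. A third theorem \cite[Theorem~3.3]{av} derives the noise
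conditions from bounds on the Poisson equation. We prove all three at full
strength. The only external result beyond elementary analysis and probability
is Doob's $L^2$ inequality.

The original stability proofs, which are the only ones we know of, descend from
an argument of Benveniste, M\'etivier and Priouret \cite{bmp}. They estimate the
probabilities of excursions between level sets, and establish recurrence of the
lowest level set separately. We replace all of this by one inequality,
Lemma~\ref{lem:max}, which holds path by path and is proved by induction.

The tools are classical. Recursions of the form
$u_{i+1}\le\max\{u_i-c_i,b_i\}$ go back to Dvoretzky \cite{dvoretzky}. The
elementary facts about them used below are a variant of Lemma~1 of Derman and
Sacks \cite{derman-sacks}; see also \cite[Lemma~8]{vajjha} and
\cite[Lemma~A.1]{jiang-xiao}. Subtracting the noise series is a standard device,
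found for instance in \cite[Lemma~4.5]{fmsv}. So is correcting the noise by a
solution of the Poisson equation \cite{bmp,kushner-yin}; a recent instance is
\cite{lxz-poisson}. Our contribution consists of two observations. First,
Algorithm~\ref{alg} satisfies a recursion of this form under the hypotheses of
\cite{av}. Second, if the corrector is weighted by $\E[\Gamma_i]$ rather than by
$\Gamma_i$, then one martingale absorbs the randomness of both the chain and the
step sizes.

Related stability results rest on other hypotheses. Sharia \cite{sharia} applies
the Robbins--Siegmund theorem, with martingale difference noise. Liu, Xie and
Zhang \cite{lxz-rs} apply it to the squared excess over a level, which requires a
conditional drift inequality and a predictable bound on the increments. The
deterministic stability theorem of \cite{amp} requires compact level sets and a
strict drift. None of these properties is assumed in Theorem~\ref{thm:unbounded}.

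Section~\ref{sec:stability} proves the two stability theorems, and
Section~\ref{sec:noise} verifies the noise conditions. The three theorems carry
the same numbers as in \cite{av}, and Table~\ref{tab:map} compares the proofs.
The treatment of particular kernels and the applications in \cite{av} are not
revisited.

\begin{table}[ht]
\centering\small
\begin{tabular}{l p{0.45\textwidth} p{0.31\textwidth}}
\hline
Result & Proof in \cite{av} & Proof here\\
\hline
Theorem~\ref{thm:unbounded} & A sequence of levels, first and last exit times,
a lemma on jumps, Markov's inequality & Lemma~\ref{lem:max} with $m=0$\\[3pt]
Theorem~\ref{thm:bounded} & Recurrence by contradiction, then a second excursion
argument in a further lemma & Lemma~\ref{lem:max} with $n\to\infty$, then
$m\to\infty$\\[3pt]
Theorem~\ref{thm:noise} & Five remainder terms, three martingales, a lemma
separating odd and even times & One martingale and a summation by parts\\
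\hline
\end{tabular}
\caption{The three theorems and the ingredients of their proofs.}
\label{tab:map}
\end{table}

\section{Pathwise stability results}\label{sec:stability}

The starting point in $\cR_0\times\X$ is arbitrary but fixed. The expectation
$\E$ and the words `almost surely' refer to the process started there. Functions
of $(\theta,x)$ are taken to be jointly measurable. We write
$a\vee b:=\max\{a,b\}$,
\[
\bar H(\theta,x):=H(\theta,x)-h(\theta)
\qquad\text{and}\qquad H_i:=H(\theta_i,X_{i+1}).
\]
Our assumptions on the Lyapunov function are those of \cite[Condition~2.1]{av}.

\begin{condition}\label{cond:w}
The function $w:\Theta\to[0,\infty)$ is of class $C^2$, with level sets
$\W_M:=\{w\le M\}$, and
\begin{enumerate}
\item\label{w:hess} its Hessian has operator norm at most $C_w<\infty$;
\item\label{w:sets} $\cR_0\subset\cR_1\subset\cdots$, with union
$\hat\Theta\subset\Theta$;
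\item\label{w:drift} $\langle\nabla w,h\rangle\le0$ on
$\hat\Theta\setminus\W_{M_0}$, for some $M_0>0$;
\item\label{w:proj} $w(\theta_i^{\mathrm{proj}})\le w(\theta_i^*)$ almost surely
on $\{\theta_i^*\notin\cR_i\}$, for each $i\ge1$;
\item\label{w:grad} $|\nabla w|\le c\,\xi_i^{\alpha_w}$ on $\cR_i$, for some
constants $c,\alpha_w\ge0$ and $1\le\xi_0\le\xi_1\le\cdots$.
\end{enumerate}
\end{condition}

\begin{remark}\label{rem:taylor}
As in \cite{av}, the Hessian bound is used along the segment from $\theta_i$ to
$\theta^*_{i+1}$ and, in Section~\ref{sec:noise}, along the segment from
$\theta_i$ to $\theta_{i+1}$. It is thus understood that $w$ is defined and
satisfies \ref{w:hess} on these segments, as is automatic when $\Theta=\R^d$.
This convention is tacit in \cite{av}. It is needed, because otherwise $w$ could
be locally constant and unbounded on a disconnected $\Theta$.
\end{remark}

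The noise enters the evolution of $w(\theta_i)$ through the quantities
\[
N_i:=\Gamma_{i+1}\langle\nabla w(\theta_i),\bar H(\theta_i,X_{i+1})\rangle,
\qquad
Q_i:=\tfrac12C_w\Gamma_{i+1}^2|H_i|^2,
\]
and we put
\[
S_n:=\sum_{i=0}^{n-1}(N_i+Q_i),
\qquad
J_i:=\Gamma_{i+1}|\nabla w(\theta_i)|\,|H_i|+Q_i .
\]

\begin{condition}\label{cond:noise}
Almost surely,
\begin{enumerate}
\item\label{n:jump} $\Gamma_{i+1}|\nabla w(\theta_i)|\,|H_i|\to0$;
\item\label{n:square} $\sum_{i\ge0}\Gamma_{i+1}^2|H_i|^2<\infty$;
\item\label{n:sum} $\sup_{k\ge0}\bigl|\sum_{i=0}^kN_i\bigr|<\infty$.
\end{enumerate}
\end{condition}

This is implied by \cite[Condition~2.3]{av}, where the random variables in
\ref{n:square} and \ref{n:sum} are required to be integrable. We use it only to
know that $J_i\to0$, that $\sum_iQ_i<\infty$ and that $(S_n)$ is bounded.

The drift available at time $i$ is measured by
\[
\delta_i:=\inf_{\theta\in\cR_i\setminus\W_{M_0}}
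-\langle\nabla w(\theta),h(\theta)\rangle,
\]
with $\delta_i:=1$ if the set is empty. By Condition~\ref{cond:w}\ref{w:sets}
and \ref{w:drift}, the numbers $\delta_i$ lie in $[0,\infty)$ and are
nonincreasing from some index on.

\begin{lemma}\label{lem:max}
Under Condition~\ref{cond:w}, let $u_i:=w(\theta_i)-S_i$ and
$b_i:=M_0+J_i-S_{i+1}$. Then, almost surely, for all $0\le m\le n$,
\begin{equation}\label{eq:max}
u_n\le\Bigl(u_m-\sum_{i=m}^{n-1}\Gamma_{i+1}\delta_i\Bigr)\vee\sup_{i\ge m}b_i .
\end{equation}
\end{lemma}

\begin{proof}
A projection does not increase $w$, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
w(\theta_{i+1})\le w(\theta^*_{i+1})
\le w(\theta_i)+\Gamma_{i+1}\langle\nabla w(\theta_i),H_i\rangle+Q_i .
\end{equation}
If $w(\theta_i)\le M_0$, the right-hand side is at most $M_0+J_i$. Otherwise
$\theta_i\in\cR_i\setminus\W_{M_0}$, and writing $H=h+\bar H$ shows that it is at
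most $w(\theta_i)-\Gamma_{i+1}\delta_i+N_i+Q_i$. Subtracting $S_{i+1}$, we have
in either case
\[
u_{i+1}\le(u_i-\Gamma_{i+1}\delta_i)\vee b_i .
\]
Since $\Gamma_{i+1}\delta_i\ge0$, induction on $n\ge m$ yields \eqref{eq:max}.
\end{proof}

\subsection{Unbounded Lyapunov function}

If $w$ tends to infinity at the boundary of $\hat\Theta$, any finite bound on
$w(\theta_n)$ gives stability. Only the sign of the drift matters for such a
bound.

\begin{theorem}\label{thm:unbounded}
Under Conditions~\ref{cond:w} and \ref{cond:noise}, almost surely,
\begin{equation}\label{eq:bound}
\sup_{n\ge0}w(\theta_n)\le\bigl(w(\theta_0)\vee M_0\bigr)
+\sup_{i\ge0}J_i+2\sup_{n\ge0}|S_n|<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Taking $m=0$ in \eqref{eq:max} gives
$w(\theta_n)\le S_n+\bigl(w(\theta_0)\vee\sup_ib_i\bigr)$, and hence the first
inequality. The sequences $(J_i)$ and $(S_n)$ are bounded by
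Condition~\ref{cond:noise}.
\end{proof}

\subsection{Bounded Lyapunov function}

If $w$ stays bounded near the boundary, one needs to know which level the
iterates end up below. We now make use of the sum in \eqref{eq:max}.

\begin{condition}\label{cond:drift}
Almost surely, $\sum_{i\ge1}\Gamma_i\delta_i=\infty$.
\end{condition}

\begin{remark}
This is \cite[Condition~2.7]{av}, where $\delta_i>0$ is also stipulated. Both
there and here, the proof needs every tail of the series to diverge, which is
why we gave $\delta_i$ a finite value when $\cR_i\subset\W_{M_0}$. The value
chosen is immaterial: either this inclusion holds for finitely many $i$ only, or
the iterates never leave $\W_{M_0}$.
\end{remark}

\begin{theorem}\label{thm:bounded}
Let Conditions~\ref{cond:w}, \ref{cond:noise} and \ref{cond:drift} hold, and
suppose that, almost surely,
\begin{equation}\label{eq:cauchy}
\lim_{m\to\infty}\sup_{k>m}\Bigl|\sum_{i=m}^kN_i\Bigr|=0 .
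\end{equation}
Then $\limsup_nw(\theta_n)\le M_0$ almost surely. Equivalently, for each
$M>M_0$, almost surely $\theta_n\in\W_M$ for all large $n$.
\end{theorem}

\begin{proof}
By \eqref{eq:cauchy} and Condition~\ref{cond:noise}, $S_n$ has a finite limit
$S_\infty$, and $b_i\to M_0-S_\infty$. Since $\delta_i\ge\delta_{i+1}$ for large
$i$, Condition~\ref{cond:drift} gives $\sum_{i\ge m}\Gamma_{i+1}\delta_i=\infty$
for every $m$. Letting first $n\to\infty$ and then $m\to\infty$ in
\eqref{eq:max}, we obtain
\[
\limsup_{n\to\infty}w(\theta_n)-S_\infty=\limsup_{n\to\infty}u_n
\le\lim_{m\to\infty}\sup_{i\ge m}b_i=M_0-S_\infty .\qedhere
\]
\end{proof}

\section{Verifying the noise conditions}\label{sec:noise}

The stability theorems are now proved, and the Markov property has played no
part. It is needed to establish Condition~\ref{cond:noise} and
\eqref{eq:cauchy}, which we do under the following assumptions.

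\begin{condition}\label{cond:poisson}
Each $\Gamma_{i+1}$ is independent of $\sigma(\F_i,X_{i+1})$, with mean
$\gamma_{i+1}$. For each $\theta\in\hat\Theta$ there is a function
$g_\theta:\X\to\R^d$ with $g_\theta-P_\theta g_\theta=\bar H(\theta,\cdot\,)$.
For some measurable $V:\X\to[1,\infty)$ and some constants
$c,\alpha_H,\alpha_g,\alpha_V\ge0$ and $\beta_H,\beta_g\in[0,1/2]$, the
following hold with $\kappa_H:=\alpha_H+\beta_H\alpha_V$ and
$\kappa_g:=\alpha_g+\beta_g\alpha_V$:
\begin{enumerate}
\item\label{p:H} $|H(\theta,x)|\le c\,\xi_i^{\alpha_H}V^{\beta_H}(x)$ on
$\cR_i\times\X$, for all $i\ge0$;
\item\label{p:V} $\E[V(X_i)]\le c\,\xi_i^{\alpha_V}V(X_0)$, for all $i\ge0$;
\item\label{p:g} $|g_\theta(x)|+|P_\theta g_\theta(x)|\le
c\,\xi_i^{\alpha_g}V^{\beta_g}(x)$ on $\cR_i\times\X$, for all $i\ge0$;
\item\label{p:cont} $\sum_{i\ge1}\gamma_{i+1}\xi_i^{\alpha_w}\E|\Delta_i|<\infty$,
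where
$\Delta_i:=P_{\theta_i}g_{\theta_i}(X_i)-P_{\theta_{i-1}}g_{\theta_{i-1}}(X_i)$;
\item\label{p:square} $\sum_{i\ge1}s_i<\infty$, where
$s_i:=\E[\Gamma_i^2]\,\xi_i^{2\alpha_w+2(\kappa_H\vee\kappa_g)}$;
\item\label{p:var}
$\sum_{i\ge1}|\gamma_{i+1}-\gamma_i|\,\xi_i^{\alpha_w+\kappa_g}<\infty$.
\end{enumerate}
\end{condition}

\begin{remark}
This is \cite[Condition~3.1]{av} with one requirement left out, namely
$\sum_i\E[\Gamma_{i+1}\Gamma_i]\xi_i^{\kappa_H+\kappa_g}<\infty$. That
requirement follows from \ref{p:square}, by the last inequality in
\eqref{eq:middle} below.
\end{remark}

\begin{theorem}\label{thm:noise}
Let Conditions~\ref{cond:w} and \ref{cond:poisson} hold, and let
$|\theta_{i+1}-\theta_i|\le|\theta^*_{i+1}-\theta_i|$ for every $i\ge0$. Then
\begin{gather}
\E\Bigl[\sum_{i\ge0}\Gamma_{i+1}^2\xi_i^{2\alpha_w}|H_i|^2\Bigr]<\infty,
\label{eq:square}\\
\lim_{m\to\infty}\E\Bigl[\sup_{n\ge m}\Bigl|\sum_{i=m}^nN_i\Bigr|\Bigr]=0,
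\label{eq:tail}
\end{gather}
and the expectation in \eqref{eq:tail} is finite for every $m\ge0$.
\end{theorem}

\begin{proof}
We write $C$ for finite constants which may depend on the starting point, but not
on $i$, $m$ or $n$. Let
$G_i:=|g_{\theta_i}(X_{i+1})|+|P_{\theta_i}g_{\theta_i}(X_{i+1})|$, which
dominates $|\bar H(\theta_i,X_{i+1})|$. The pair $(H_i,G_i)$ is independent of
$\Gamma_{i+1}$. Since $\theta_i\in\cR_i$ and $2\beta_H,2\beta_g\le1$,
Condition~\ref{cond:poisson}\ref{p:H}--\ref{p:g} and Jensen's inequality give
\begin{equation}\label{eq:moments}
\E[|H_i|^2]\le C\xi_{i+1}^{2\kappa_H},\qquad
\E[G_i^2]\le C\xi_{i+1}^{2\kappa_g}.
\end{equation}
The $i$th term in \eqref{eq:square} therefore has mean at most $Cs_{i+1}$, which
proves \eqref{eq:square}.

For \eqref{eq:tail}, define the corrector
\[
\varphi_i(x):=\gamma_{i+1}
\langle\nabla w(\theta_i),P_{\theta_i}g_{\theta_i}(x)\rangle .
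\]
We have $|N_i|\le C\xi_i^{\alpha_w}\Gamma_{i+1}G_i$ and
$|\varphi_i(X_{i+1})|\le C\xi_i^{\alpha_w}\gamma_{i+1}G_i$. As
$\gamma_{i+1}^2\le\E[\Gamma_{i+1}^2]$, it follows that
\begin{equation}\label{eq:L2}
\E[N_i^2]+\E[\varphi_i(X_{i+1})^2]\le Cs_{i+1}.
\end{equation}
Averaging first over $\Gamma_{i+1}$ and using
$\bar H(\theta,\cdot\,)+P_\theta g_\theta=g_\theta$, we find
\[
\E[N_i+\varphi_i(X_{i+1})\mid\F_i]
=\gamma_{i+1}\E[\langle\nabla w(\theta_i),g_{\theta_i}(X_{i+1})\rangle\mid\F_i]
=\varphi_i(X_i).
\]
Hence the $\F_{i+1}$-measurable variables
$D_i:=N_i+\varphi_i(X_{i+1})-\varphi_i(X_i)$ are martingale differences, and
$\E[D_i^2]\le\E[(N_i+\varphi_i(X_{i+1}))^2]\le Cs_{i+1}$. With
$r_i:=\varphi_i(X_i)-\varphi_{i-1}(X_i)$, we have for $1\le m\le n$
\[
\sum_{i=m}^nN_i=\sum_{i=m}^nD_i+\varphi_{m-1}(X_m)-\varphi_n(X_{n+1})
+\sum_{i=m}^nr_i .
\]
Doob's inequality states that
$\E[\sup_n(\sum_{i=m}^nD_i)^2]\le4\sum_{i\ge m}\E[D_i^2]$, and the square of
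either boundary term is at most $\sum_{i\ge m-1}\varphi_i(X_{i+1})^2$. Together
with \eqref{eq:L2}, this gives
\begin{equation}\label{eq:final}
\E\Bigl[\sup_{n\ge m}\Bigl|\sum_{i=m}^nN_i\Bigr|\Bigr]
\le C\Bigl(\sum_{i\ge m}s_i\Bigr)^{1/2}+\sum_{i\ge m}\E|r_i| .
\end{equation}

It remains to see that $\sum_i\E|r_i|<\infty$. Changing the three factors of
$\varphi_i$ one at a time,
\[
|r_i|\le\gamma_{i+1}|\nabla w(\theta_i)|\,|\Delta_i|
+\gamma_{i+1}|\nabla w(\theta_i)-\nabla w(\theta_{i-1})|\,G_{i-1}
+|\gamma_{i+1}-\gamma_i|\,|\nabla w(\theta_{i-1})|\,G_{i-1}.
\]
In view of Condition~\ref{cond:w}\ref{w:grad} and \eqref{eq:moments}, the means
of the first and third terms are summable by
Condition~\ref{cond:poisson}\ref{p:cont} and \ref{p:var}, respectively. In the
second term,
$|\nabla w(\theta_i)-\nabla w(\theta_{i-1})|\le C_w|\theta_i-\theta_{i-1}|
\le C_w\Gamma_i|H_{i-1}|$. By independence, the Cauchy--Schwarz inequality and
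$2\gamma_{i+1}\gamma_i\le\E[\Gamma_{i+1}^2]+\E[\Gamma_i^2]$, its mean is at most
\begin{equation}\label{eq:middle}
C_w\gamma_{i+1}\gamma_i\,\E[|H_{i-1}|G_{i-1}]
\le C\gamma_{i+1}\gamma_i\,\xi_i^{\kappa_H+\kappa_g}\le C(s_i+s_{i+1}),
\end{equation}
which is summable too. So the right-hand side of \eqref{eq:final} is finite for
$m\ge1$ and tends to zero. Finiteness for $m=0$ follows because $\E|N_0|<\infty$
by \eqref{eq:L2}.
\end{proof}

Combining the two sections gives stability under verifiable assumptions. Because
\eqref{eq:bound} is explicit, it also gives a bound in the mean.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:noise}, Condition~\ref{cond:noise} and
\eqref{eq:cauchy} hold, and $\E[\sup_nw(\theta_n)]<\infty$. If
Condition~\ref{cond:drift} holds as well, then $\limsup_nw(\theta_n)\le M_0$
almost surely.
\end{corollary}

\begin{proof}
Let $A$ denote the integrable series in \eqref{eq:square}. By
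Condition~\ref{cond:w}\ref{w:grad},
\[
\sum_{i\ge0}\bigl(\Gamma_{i+1}|\nabla w(\theta_i)|\,|H_i|\bigr)^2\le c^2A
\qquad\text{and}\qquad
\sum_{i\ge0}\Gamma_{i+1}^2|H_i|^2\le A .
\]
This gives Condition~\ref{cond:noise}\ref{n:jump} and \ref{n:square}, and shows
that $\sup_iJ_i$ and $\sum_iQ_i$ are integrable. Theorem~\ref{thm:noise} with
$m=0$ gives Condition~\ref{cond:noise}\ref{n:sum} and the integrability of
$\sup_n|S_n|$. Thus the bound \eqref{eq:bound} is integrable. Finally, the
suprema in \eqref{eq:tail} tend to zero almost surely along a subsequence of $m$.
The partial sums of $\sum_iN_i$ are therefore almost surely Cauchy, which is
\eqref{eq:cauchy}, and Theorem~\ref{thm:bounded} yields the last claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{andradottir}
Andrad\'ottir, S. (1995). A stochastic approximation algorithm with varying
bounds. \emph{Oper. Res.} \textbf{43} 1037--1048.

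\bibitem{amp}
Andrieu, C., Moulines, \'E. and Priouret, P. (2005). Stability of stochastic
approximation under verifiable conditions. \emph{SIAM J. Control Optim.}
\textbf{44} 283--312.

\bibitem{av}
Andrieu, C. and Vihola, M. (2014). Markovian stochastic approximation with
expanding projections. \emph{Bernoulli} \textbf{20} 545--585. arXiv:1111.5421.

\bibitem{bmp}
Benveniste, A., M\'etivier, M. and Priouret, P. (1990). \emph{Adaptive Algorithms
and Stochastic Approximations}. Berlin: Springer.

\bibitem{chen-zhu}
Chen, H.-F. and Zhu, Y.-M. (1986). Stochastic approximation procedures with
randomly varying truncations. \emph{Sci. Sinica Ser. A} \textbf{29} 914--926.

\bibitem{derman-sacks}
Derman, C. and Sacks, J. (1959). On Dvoretzky's stochastic approximation theorem.
\emph{Ann. Math. Statist.} \textbf{30} 601--606.

\bibitem{dvoretzky}
Dvoretzky, A. (1956). On stochastic approximation. In \emph{Proc. Third Berkeley
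Symp. Math. Statist. Probab.} \textbf{I} 39--55. Berkeley: Univ. California Press.

\bibitem{fmsv}
Fort, G., Moulines, \'E., Schreck, A. and Vihola, M. (2014). Convergence of
Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.

\bibitem{jiang-xiao}
Jiang, T. and Xiao, L. (2026). Second-moment stochastic approximation methods.
arXiv:2609.36600.

\bibitem{kushner-yin}
Kushner, H.J. and Yin, G.G. (2003). \emph{Stochastic Approximation and Recursive
Algorithms and Applications}, 2nd ed. New York: Springer.

\bibitem{lxz-rs}
Liu, X., Xie, Z. and Zhang, S. (2025). Extensions of Robbins--Siegmund theorem
with applications in reinforcement learning. arXiv:2509.26442.

\bibitem{lxz-poisson}
Liu, X., Xie, Z. and Zhang, S. (2026). Almost sure convergence rates of
stochastic approximation and reinforcement learning via a Poisson--Moreau drift.
arXiv:2605.07104.

\bibitem{sharia}
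Sharia, T. (2011). Truncated stochastic approximation with moving bounds:
Convergence. arXiv:1101.0031.

\bibitem{vajjha}
Vajjha, K., Trager, B., Shinnar, A. and Pestun, V. (2022). Formalization of a
stochastic approximation theorem. arXiv:2202.05959.

\end{thebibliography}
\end{document}
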